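# A double counting proof of the monotonicity of degree-type depth functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an absolutely continuous distribution that is angularly symmetric about a point θ. Cascos (2007) proved that the probability that a point lies in the convex hull of *n* independent observations does not increase as the point moves away from θ along a ray. This is the substance of his theorem that the counting depth and the expected degree depth are statistical depth functions. We give a short proof by double counting. It writes that probability as a positive combination of coverage probabilities of random convex sets containing θ, so that monotonicity follows from convexity. The same identity yields Wendel's formula and a series for the expected degree.

**Keywords:** Angular symmetry, Convex hull, Depth function, Euler characteristic, Simplicial depth

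**AMS subject classifications:** 62H05, 60D05

## 1 Introduction and preliminaries

A depth function orders the points of $\mathbb R^d$ from the center of a distribution outwards. Liu [9] introduced the simplicial depth, which is the probability that a point is covered by the convex hull of $d+1$ observations. Cascos [3] allowed any number of observations and obtained two further notions, the counting depth and the expected degree depth. His main result [3, Corollary 14] is that both satisfy the following requirements of Zuo and Serfling [14].

**Definition 1.** A bounded nonnegative function $\mathrm D(x;P)$ is a *statistical depth function* if

*i.* it is unchanged when the same nonsingular affine map is applied to $x$ and $P$;

*ii.* it is maximal at the center of $P$;

*iii.* it is nonincreasing along each ray issuing from that center;

*iv.* it tends to $0$ as $\|x\|\to\infty$.

As in [3], conditions *ii* and *iii* are required for absolutely continuous, angularly symmetric distributions, and the center is the point of symmetry.

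**Definition 2.** A random vector $\xi$ with $\Pr(\xi=\theta)=0$ is *angularly symmetric* about $\theta$ if $U=(\xi-\theta)/\|\xi-\theta\|$ has the same distribution as $-U$.

Conditions *i* and *iv* are immediate, and the work lies in *ii* and *iii*. The only earlier proof known to us is that of [3, Proposition 8], which extends Liu's argument [9, Theorem 3]. It follows a segment through the random polytope, identifies the facets where the segment enters and leaves, writes the probabilities of entering and leaving as integrals over the vertices of a facet, and compares the integrands. The same covering probability is studied by Wagner and Welzl [12], by Hayakawa *et al.* [5], and by Mendroš and Nagy [10], whose text we have not consulted.

Our proof uses no facets of the random polytope, no entry and exit events and no halfspace probabilities. It rests on the observation that *a point of $\mathbb R^n$ lies in as many closed orthants as coordinate subspaces*.

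Several ingredients are known. Averaging over sign changes is Wendel's idea [13]. Kabluchko *et al.* [7] compute the probability that a random hull contains the origin by counting the chambers met by a subspace of coefficients, and Lawrence [8] studied the orthants met by a convex set. The observation above is the simplest case of identities that Kabluchko [6, Lemma 2.4] and Bolotin and Zaporozhets [2, Remark 2.3] combine with valuations in their work on absorption of the origin. Our contribution is to apply it to a polyhedral sphere attached to an arbitrary point $x$. We have not seen the resulting formula (3) elsewhere.

We write $\operatorname{co}$ for the convex hull and $\xi_1,\xi_2,\dots$ for independent copies of a random vector $\xi$ with distribution $P$. Polytopes are compact and convex. For $J\subset\{1,\dots,n\}$, the subspace $\mathbb R^J\subset\mathbb R^n$ consists of the vectors that vanish outside $J$. By convention, $\min\emptyset=\infty$ and $1/\infty=0$.

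We need one classical tool, the Euler characteristic, see [1, 4]. We recall its standard construction to keep the paper self-contained.

**Lemma 3.** *On the linear span of the indicators of polytopes in $\mathbb R^n$ and of their relative interiors, there is a linear functional $\chi$ with value $1$ on every nonempty polytope and value $1-(-1)^m$ on the relative boundary of every $m$-dimensional polytope.*

*Proof.* Eliminate the last variable by the linear operation $f\mapsto\sum_{s\in\mathbb R}\big(f(\cdot,s)-f(\cdot,s+)\big)$, where $s+$ denotes the limit from the right. A point or a compact interval contributes $1$, and a bounded open interval contributes $-1$. Hence the indicator of a polytope becomes that of its projection. The same holds for relative interiors, with a change of sign exactly when the dimension drops. After $n$ steps, an $m$-dimensional polytope gives $1$ and its relative interior gives $(-1)^m$. □

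Section 2 contains the proof and its consequences. Section 3 treats briefly the separate result of [3] on expected convex hulls, and Section 4 concludes.

## 2 Degree-type depth functions

Following [3], let $\operatorname{degree}(x;P)$ be the least $n$ for which $x\in\operatorname{co}\{\xi_1,\dots,\xi_n\}$. Its distribution function is

$$\pi_n(x):=\Pr\big(x\in\operatorname{co}\{\xi_1,\dots,\xi_n\}\big),\qquad \pi_0(x):=0 .$$

The simplicial depth is $\mathrm{SD}(x;P)=\pi_{d+1}(x)$.

**Definition 4.** The *counting depth* of level $p\in(0,1)$ and the *expected degree depth* are

$$\mathrm D_p(x;P):=\frac1{\min\{n:\pi_n(x)\ge p\}},\qquad \mathrm{ED}(x;P):=\frac1{\mathbb E\operatorname{degree}(x;P)}=\frac1{\sum_{n\ge0}(1-\pi_n(x))}.$$

Both take values in $[0,1]$ and are nondecreasing functions of the sequence $(\pi_n(x))_n$.

### 2.1 Properties

We begin with a deterministic count. Take $n$ pairs of points $(a_i,b_i)$ in $\mathbb R^d$, with $b_i=-c_ia_i$ and $c_i>0$. A *selection* is one of the $2^n$ ways of choosing one point from each pair. For nonempty $J\subset\{1,\dots,n\}$ put

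$$Q_J:=\operatorname{co}\{a_j,b_j:j\in J\},$$

a convex set that contains the origin.

**Lemma 5.** *Suppose that $x$ is not a convex combination of $d$ or fewer points taken from different pairs. Then the number of selections whose convex hull contains $x$ is*

$$2\,\#\big\{J:\ |J|\in\{d+1,d+3,\dots\},\ x\in Q_J\big\}.$$

*Proof.* Read $t\in\mathbb R^n$ as putting weight $t_i$ on $a_i$ if $t_i\ge0$, and weight $-t_i/c_i$ on $b_i$ if $t_i\le0$. The total weight

$$N(t):=\sum_{i}\max\{t_i,-t_i/c_i\}$$

is convex, positively homogeneous and linear on each orthant, and it tends to infinity with $\|t\|$. Set

$$L:=\Big\{t:\sum_i t_ia_i=x\Big\},\qquad S:=\{t\in L:N(t)=1\}.$$

Thus $S$ lists the ways of writing $x$ as a convex combination that uses at most one point of each pair.

A vector with $z$ zero coordinates lies in $2^z$ closed orthants $O$ and in $2^z$ subspaces $\mathbb R^J$. Therefore

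$$\sum_O\mathbf 1_{S\cap O}=\sum_J\mathbf 1_{S\cap\mathbb R^J}.\tag{1}$$

We apply $\chi$ to both sides.

Orthants correspond to selections. Each $S\cap O$ is a polytope, and it is nonempty exactly when the hull of that selection contains $x$. So the left side gives the number to be computed.

On the right, suppose that $S\cap\mathbb R^J\neq\emptyset$. By Carathéodory's theorem and the hypothesis, $x$ is interior to a $d$-simplex with vertices from different pairs indexed by $J$. Hence $|J|>d$, the $a_j$ with $j\in J$ span $\mathbb R^d$, and the flat $L\cap\mathbb R^J$ has dimension $|J|-d$. This flat contains a point with $N<1$: represent $(1+\delta)x$ in the simplex for a small $\delta>0$, and divide by $1+\delta$. So $S\cap\mathbb R^J$ is the relative boundary of the $(|J|-d)$-dimensional polytope $L\cap\mathbb R^J\cap\{N\le1\}$. It contributes $2$ if $|J|-d$ is odd, and $0$ otherwise.

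Finally, for $|J|>d$ we have $S\cap\mathbb R^J\ne\emptyset$ if and only if $x\in Q_J$. The forward implication is clear. Conversely, if $x\in Q_J$, convexity of $N$ gives a point of $L\cap\mathbb R^J$ with $N\le1$. Since $|J|>d$, this flat contains a line through that point, and along the line $N$ reaches $1$. □

Now let $\xi$ be angularly symmetric about $\theta$, and take $\theta$ as the origin. Let $\mu_u$ be a regular conditional distribution of $\|\xi\|$ given $U=u$. Draw $U$, then draw radii $R\sim\mu_U$ and $R'\sim\mu_{-U}$, and put

$$a:=RU,\qquad b:=-R'U .$$

Since $-U$ is distributed as $U$, both $a$ and $b$ have distribution $P$. If $P$ is centrally symmetric, one may simply take $b=-a$. For independent copies $(a_i,b_i)$ of this pair, define

$$q_k(x):=\Pr\big(x\in\operatorname{co}\{a_1,b_1,\dots,a_k,b_k\}\big).$$

**Theorem 6.** *Let $P$ be angularly symmetric about $\theta$, and let $x$ satisfy*

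$$\pi_d(x)=0.\tag{2}$$

*Then, for every $n\geq1$,*

$$\pi_n(x)=\frac1{2^{n-1}}\sum_{k=d+1,\,d+3,\,\dots}\binom nk\,q_k(x).\tag{3}$$

*If $P$ is also absolutely continuous, then (3) holds at every $x\in\mathbb R^d$, and*

$$\pi_n\big(\theta+\alpha(x-\theta)\big)\ge\pi_n(x)\qquad\text{for all }n\ge1,\ x\in\mathbb R^d,\ \alpha\in[0,1].\tag{4}$$

*Proof.* Each selection from $n$ independent pairs is an i.i.d. sample from $P$. By (2), the hypothesis of Lemma 5 holds almost surely. Taking expectations in that lemma and dividing by $2^n$ gives (3).

If $P$ is absolutely continuous, each of $\xi_1-x,\dots,\xi_d-x$ almost surely avoids the linear span of its predecessors. These vectors are then linearly independent, so (2) holds at every $x$. A convex set containing $\theta$ and $x$ also contains $\theta+\alpha(x-\theta)$. Hence every $q_k$ satisfies the inequality in (4), and by (3) so does $\pi_n$. □

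Inequality (4) is Proposition 8 of [3], under the same hypotheses. The main result of that paper follows.

**Corollary 7.** *The counting depth, for every $p\in(0,1)$, and the expected degree depth are statistical depth functions in the sense of Definition 1. That is, conditions i and iv hold for every $P$, and conditions ii and iii hold for every absolutely continuous, angularly symmetric $P$.*

*Proof.* Nonsingular affine maps preserve membership in convex hulls, which gives *i*. Inequality (4) gives *iii*, and its case $\alpha=0$ gives *ii*.

For each fixed $n$, we have $\pi_n(x)\le n\Pr(\|\xi\|\ge\|x\|)\to0$ as $\|x\|\to\infty$. Thus, for large $\|x\|$, we have $\pi_n(x)<\min\{p,1/2\}$, whence $\mathrm D_p(x;P)\le1/n$ and $\mathrm{ED}(x;P)\le2/n$. Since $n$ is arbitrary, *iv* follows. □

#### 2.1.1 Further properties

Formula (3) also gives the values at the center, which [3] takes from Wendel [13], and it measures the loss of depth away from the center.

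**Corollary 8.** *If $P$ is absolutely continuous and angularly symmetric about $\theta$, then for all $n\geq1$ and $x\in\mathbb R^d$:*

*i.* $\displaystyle \pi_n(\theta)=2^{1-n}\sum_{j=d}^{n-1}\binom{n-1}j$;

*ii.* $\mathrm{SD}(x;P)=2^{-d}q_{d+1}(x)$;

*iii.* $\displaystyle \mathbb E\operatorname{degree}(x;P)=2d+1+4\sum_{k=d+1,\,d+3,\,\dots}\big(1-q_k(x)\big)$, *where both sides may be infinite.*

*Proof.* Statement *i* follows from (3), the equality $q_k(\theta)=1$ and Pascal's rule. Statement *ii* is the case $n=d+1$ of (3).

By *i*, $\operatorname{degree}(\theta;P)-1$ is distributed as the waiting time for the $d$-th head of a fair coin. Hence $\mathbb E\operatorname{degree}(\theta;P)=2d+1$. To obtain *iii*, add $\sum_n\big(\pi_n(\theta)-\pi_n(x)\big)$, and use (3) together with $\sum_{n\ge k}2^{1-n}\binom nk=4$. □

### 2.2 Examples

**Example 9.** For the simplicial depth, that is $n=d+1$, even the Euler characteristic is unnecessary. Under the hypothesis of Lemma 5, the set $S$ consists of the two endpoints of a segment if $x\in Q_{\{1,\dots,d+1\}}$, and it is empty otherwise. Neither endpoint has a zero coordinate, and they lie in different orthants because each $S\cap O$ is convex. So exactly two selections cover $x$, or none does. This is the whole geometric content of Liu's monotonicity theorem.

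**Example 10.** Let $d=1$, let the distribution function $F$ be continuous with median $0$, and take $x>0$. A pair lies entirely to the left of $x$ with probability $r=2F(x)-1$, so $q_k(x)=1-r^k$. Formula (3) becomes

$$\pi_n(x)=2^{1-n}\sum_{k\text{ even}}\binom nk(1-r^k)=1-F(x)^n-(1-F(x))^n,$$

in agreement with the direct computation.

## 3 Expected convex hull

The second part of [3] is independent of the first and leads to a comparison with the linear convex order [3, Theorem 36]. For completeness we give a direct proof. The replacement argument is standard, and we claim no novelty for it.

Recall that $\xi\le_{\mathrm{lcx}}\eta$ means that $\mathbb Ef(\langle\xi,u\rangle)\le\mathbb Ef(\langle\eta,u\rangle)$ for all $u\in\mathbb R^d$ and all convex $f$ for which the expectations exist. For integrable $\xi$, the selection expectation $\mathbb E\operatorname{co}\{\xi_1,\dots,\xi_n\}$ is the compact convex set with support function $u\mapsto\mathbb E\max_i\langle\xi_i,u\rangle$, see [11].

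**Proposition 11.** *If $\xi$ and $\eta$ are integrable and $\xi\le_{\mathrm{lcx}}\eta$, then $\mathbb E\operatorname{co}\{\xi_1,\dots,\xi_n\}\subset\mathbb E\operatorname{co}\{\eta_1,\dots,\eta_n\}$ for every $n$.*

*Proof.* Take the two samples independent and fix $u$. With the other points held fixed, $\max_i\langle\xi_i,u\rangle$ is a convex function of $\langle\xi_j,u\rangle$. Replacing $\xi_j$ by $\eta_j$ therefore does not decrease its expectation. Doing so for $j=1,\dots,n$ orders the support functions, and hence the sets. □

## 4 Conclusions

The monotonicity of the degree-type depths reduces to the counting identity (1). Its left side counts the samples whose hull covers a point. Its right side counts convex sets that contain both the point and the center, and such a count can only grow as the point approaches the center. The pairing of observations and Lemma 3 take the place of the facet analysis in [3, 9]. In return, the inequality comes from an exact formula, which also contains Wendel's theorem.

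Angular symmetry is used only to construct the pairs, and absolute continuity only to ensure (2). Some condition like (2) is needed, since monotonicity can fail in the presence of atoms [3, Example 10].

## References

[1] A. Barvinok, A course in convexity. Graduate Studies in Mathematics 54, American Mathematical Society, Providence, 2002.

[2] A. Bolotin, D. Zaporozhets, Absorption probabilities of random walks without symmetry or general position. arXiv:2610.33216 (2026).

[3] I. Cascos, Depth functions based on a number of observations of a random vector. Working Paper 07-29, Universidad Carlos III de Madrid, 2007.

[4] H. Hadwiger, Eulers Charakteristik und kombinatorische Geometrie. J. Reine Angew. Math. 194 (1955) 101–110.

[5] S. Hayakawa, T. Lyons, H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250 (2021).

[6] Z. Kabluchko, Asymptotic non-absorption probabilities for convex hulls of symmetric random walks. arXiv:2612.39201 (2026).

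[7] Z. Kabluchko, V. Vysotsky, D. Zaporozhets, Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. Geom. Funct. Anal. 27 (2017) 880–918.

[8] J. Lawrence, Lopsided sets and orthant-intersection by convex sets. Pacific J. Math. 104 (1983) 155–173.

[9] R. Liu, On a notion of data depth based on random simplices. Ann. Statist. 18 (1990) 405–414.

[10] E. Mendroš, S. Nagy, *k*-hull depth: in between simplicial and halfspace depth. Statist. Papers 66 (2025), article 88.

[11] I. Molchanov, Theory of random sets. Springer-Verlag, London, 2005.

[12] U. Wagner, E. Welzl, A continuous analogue of the Upper Bound Theorem. Discrete Comput. Geom. 26 (2001) 205–219.

[13] J.G. Wendel, A problem in geometric probability. Math. Scand. 11 (1962) 109–111.

[14] Y. Zuo, R. Serfling, General notions of statistical depth function. Ann. Statist. 28 (2000) 461–482.
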